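# Adam Builds Its Own Log Barrier: Global Optimum Convergence of Unregularized Policy Gradient at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft-max policy gradient (PG) can need exponential time. Its polynomial guarantees, including those for momentum-based methods, therefore rely on a log barrier added to the objective. We show that adaptive momentum generates this barrier by itself. Adam normalizes each stochastic gradient by a running average that contains the same gradient. For rare actions, the resulting bias is the gradient of a log barrier with coefficient $(1-\beta_2)b/2$, where $b$ is the reward baseline. Lowering the baseline slowly turns Adam into a path-following method. In every finite discounted MDP with a positive initial distribution, we prove that Adam, given one unbiased single-trajectory gradient of the unregularized return per step, has an $\epsilon$-optimal last iterate after $\widetilde O(\epsilon^{-2})$ trajectories. The dependence on $\epsilon$ is optimal up to logarithms, and all other dependencies are polynomial. With two actions the estimator is ordinary REINFORCE. With more actions, one of its terms is multiplied by a mean-one coin flip, and we prove that the theorem fails without the coin on a five-armed bandit.

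## 1 Introduction

Policy gradient methods (Williams, 1992; Sutton et al., 1999) are usually run with a momentum-based optimizer, most often Adam (Kingma and Ba, 2015). Their global convergence theory gives the optimizer a small role. For soft-max policies, unregularized gradient ascent can take exponential time even with exact gradients (Li et al., 2023). The standard remedy is a log barrier, which keeps every action probability away from zero (Agarwal et al., 2021).

With this barrier, REINFORCE needs $\widetilde O(\epsilon^{-6})$ trajectories (Zhang et al., 2021). Ding, Zhang and Lavaei (2022) gave the first global guarantees for momentum-based PG. They lowered the bound to $\widetilde O(\epsilon^{-4.5})$, assuming that the importance weights have bounded variance. Without a barrier, they needed a uniformly non-degenerate Fisher matrix, which excludes the soft-max. In both results momentum only reduces variance, while a penalty or an assumption keeps the policy from collapsing.

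We ask whether a momentum-based optimizer can prevent the collapse on its own, in every MDP, at no cost in the rate. The answer is yes. The reason is the correlation between Adam's numerator and denominator, which is normally regarded as a defect (Reddi et al., 2018; Zhou et al., 2019). Our contributions are as follows.

- We compute Adam's mean step for soft-max policies and find a log barrier in it, with strength set by the baseline (Lemma 4.2).
- For any number of actions, we prove a high-probability, last-iterate sample complexity of $\widetilde O(\epsilon^{-2})$ (Theorem 4.4 and Corollary 4.5). The algorithm has a single loop and batch size one. It uses no penalty, weight decay, projection, critic or importance weight.
- Our estimator is REINFORCE with a coin flip in the score. Averaging out the coin preserves the mean and lowers the variance. We show that doing so is harmless with two actions and destroys global convergence with five (Theorem 4.7).

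| Algorithm | Penalty | Guarantee | Complexity |
|---|---|---|---|
| REINFORCE (Zhang et al., 2021) | log barrier | global, average iterate | $\widetilde O(\epsilon^{-6})$ |
| STORM-PG (Ding et al., 2022) | log barrier | global, average iterate | $\widetilde O(\epsilon^{-4.5})$ |
| Exact PG (Li et al., 2023) | none | global | exponential lower bound |
| Adam-type PG (Xiong et al., 2021) | none | stationary point | $O(\epsilon^{-4})$ |
| **This paper** | **none** | **global, last iterate** | $\widetilde O(\epsilon^{-2})$ |

*Table 1: Guarantees for soft-max PG. Upper bounds count trajectories and hide polynomial factors in the problem parameters.*

Sections 6 and 7 of the supplement contain further related work and our notational conventions.

## 2 Preliminaries

### 2.1 Reinforcement learning

Let $(\mathcal S,\mathcal A,\mathbb P,r,\gamma)$ be a finite Markov decision process (MDP) with rewards in $[0,1]$ and discount $\gamma\in(0,1)$. A policy $\pi$ has value function $V^\pi$, action-value function $Q^\pi$ and advantage $A^\pi=Q^\pi-V^\pi$. The optimal values are $V^*$ and $Q^*$.

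Trajectories start from a distribution $\mu$ with $\min_s\mu(s)>0$. The objective is $J(\theta)=\mu^\top V^{\pi_\theta}$, and $J^H$ is its truncation to $H$ steps. We measure error by

$$\mathcal E(\theta)=\|V^*-V^{\pi_\theta}\|_\infty ,$$

which bounds the sub-optimality under every initial distribution.

### 2.2 Discounted state visitation distributions

For trajectories of $\pi_\theta$ started from $\mu$, define

$$d_s=\sum_{h\ge0}\gamma^h\Pr(s_h=s),\qquad n_s=\sum_{h=0}^{H-1}\Pr(s_h=s).$$

Both are at least $\mu(s)$. The usual visitation distribution is $(1-\gamma)d$.

### 2.3 Policy parameterization

We use the soft-max policy $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$. A coordinate is a pair $i=(s,a)$, and we write

$$p_i=\pi_\theta(a|s),\qquad A_i=A^{\pi_\theta}(s,a),\qquad G_i=V^*(s)-Q^*(s,a)\ge0 .$$

The policy gradient theorem gives $\partial_iJ=d_sp_iA_i$. A log barrier $\lambda\sum_j\log p_j$ would add $\lambda(1-|\mathcal A|p_i)$ to this derivative.

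## 3 Trajectory-based policy gradient estimator

Sample a trajectory of length $H$, and let $R=\sum_{h<H}\gamma^hr(s_h,a_h)$. Given a baseline $b$, set

$$g=(R-b)Z,\qquad Z_i=\sum_{h=0}^{H-1}\mathbf 1\{s_h=s\}\big(\mathbf 1\{a_h=a\}-\chi_h\,p_i\big). \tag{1}$$

We consider two choices of $\chi_h$.

- **Plain score.** Take $\chi_h=1$, so that $g$ is truncated REINFORCE. Put $\sigma_i=p_i(1-p_i)$.
- **Coin score.** Take the $\chi_h$ uniform on $\{0,2\}$, independent of each other and of the trajectory. Put $\sigma_i=p_i$.

Since $\mathbb E\chi_h=1$, both estimators satisfy $\mathbb Eg=\nabla J^H(\theta)$ for every $b$. Let $F_i=n_s\sigma_i$.

**Proposition 3.1.** *For either score, $|Z_i|\le2H$ and*

$$\mathbb EZ_i^2=F_i,\qquad \mathbb EZ_i^3=F_i\big(1-2p_i+O(H\sigma_i)\big).$$

*Moreover, $\log F_i$ is $(2H+4)$-Lipschitz in $\theta$ for the norm $\|\cdot\|_\infty$.*

### 3.1 Adam-based policy gradient

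Write $\alpha=1-\beta_2$. Algorithm 1 is Adam with the bias corrections folded into the step size, as in Section 2 of Kingma and Ba (2015). All operations act coordinate-wise.

> **Algorithm 1 (Adam-PG).** Input: $\theta_1,\eta,\beta_1,\alpha,\varsigma,H$ and baselines $(b_t)$. Set $m_0=v_0=0$. For $t=1,\dots,T$:
> 1. Sample one trajectory of $\pi_{\theta_t}$, and form $g_t$ by (1) with baseline $b_t$.
> 2. Set $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=(1-\alpha)v_{t-1}+\alpha g_t^2$.
> 3. Set $\theta_{t+1}=\theta_t+\eta_t\,m_t/(\sqrt{v_t}+\varsigma)$, where $\eta_t=\eta\sqrt{1-(1-\alpha)^t}\,/\,(1-\beta_1^t)$.
>
> Output: $\theta_T$.

Fix any $\beta_1\in[0,1)$, and let

$$\Lambda=\max\Big\{|\mathcal S||\mathcal A|,\ \frac1{\min_s\mu(s)},\ \frac1{1-\gamma},\ \frac1{1-\beta_1}\Big\}.$$

The following assumption restricts only the hyper-parameters. Here $C_0$ is a large universal constant.

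**Assumption 3.2.** For some integer $K\ge C_0\Lambda\log(e/\eta)$,

$$H=K,\qquad 0<\alpha\le K^{-125},\qquad 0<\eta\le\alpha K^{-25},\qquad e^{-K}\le\varsigma\le\sqrt\alpha .$$

The baseline is

$$b_t=2\lambda_t/\alpha,\qquad\text{where }\lambda_t=K^{-27}e^{-\nu(t-1)}\text{ and }\nu=\eta\alpha K^{-18}.$$

The final time $T$ is the last $t$ with $b_t\ge K^{55}$.

The baseline does not change $\mathbb Eg$, but it does change Adam's mean step. To see this informally, take $\beta_1=0$ and suppose that $v\approx\mathbb Eg_i^2$. Expanding in $\alpha$ gives

$$\mathbb E\frac{g_i}{\sqrt{(1-\alpha)v+\alpha g_i^2}}\approx\frac1{\sqrt v}\Big(\mathbb Eg_i-\frac\alpha2\,\frac{\mathbb Eg_i^3}{\mathbb Eg_i^2}\Big).$$

For large $b$ we have $g\approx-bZ$. By Proposition 3.1, $\mathbb Eg_i^3/\mathbb Eg_i^2\approx-b$ for a rare action. The mean $\mathbb Eg_i$ shrinks with $p_i$, whereas the extra term stays near $\alpha b/2$. This is how the gradient of a log barrier behaves.

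## 4 Global convergence of Adam-based policy gradient

Assumption 3.2 holds throughout this section.

### 4.1 Soft-max parameterization without a penalty

#### 4.1.1 Preliminary tools

Let $M=\lceil K/\alpha\rceil$ and $\phi(v)=1/(\sqrt v+\varsigma)$. Following Ghadimi et al. (2015) and Chen et al. (2019), we add to $\theta_t$ the displacement still stored in the momentum:

$$z_t=\theta_t+\kappa_t\,m_{t-1}\phi(v_{t-1}),\qquad \kappa_t=\sum_{k\ge t}\eta_k\beta_1^{k-t+1},\qquad \Delta_t=z_{t+1}-z_t .$$

The first lemma says that the policy is almost frozen over Adam's memory window.

**Lemma 4.1.** *On every sample path, $\|\theta_{t'}-\theta_t\|_\infty=O(K^{-24})$ whenever $|t-t'|\le M$. Also, $\|z_t-\theta_t\|_\infty\le K^{-80}$ and $\|\Delta_t\|_\infty\le K^{-80}$.*

The second makes the expansion of Section 3.1 rigorous.

**Lemma 4.2 (Implicit barrier).** *Use either score. There are events $\mathcal G_t$, $M<t\le T$, which all hold with probability at least $1-e^{-K}$, such that $\mathcal G_t$ is determined before trajectory $t$ is drawn. On $\mathcal G_t$, every coordinate with $\sigma_i(\theta_t)\ge\alpha K^{49}$ satisfies*

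$$\mathbb E_t\Delta_{t,i}=\frac{\eta\,(1+O(K^{-22}))}{b_t\sqrt{F_i}}\Big[\partial_iJ+\lambda_t\big(1-2p_i+O(K\sigma_i+K^{-20})\big)\Big] \tag{2}$$

*and $\mathbb E_t\Delta_{t,i}^2=O(\eta^2)$. The right side of (2) is evaluated at $\theta_t$.*

#### 4.1.2 Theoretical results

Equation (2) suggests using the log-barrier objective as a Lyapunov function. Doing so directly loses the optimal rate. An action with a large gap has probability of order $\lambda$, so the factor $F_i^{-1/2}$ amplifies the error in its barrier coefficient. We therefore remove such actions from the Lyapunov function and control them separately.

Fix $\lambda\in[\alpha K^{55}/2,\,K^{-27}]$. Call $i$ *live* if $G_i\le K^{70}\lambda$, and *dead* otherwise. Let $\widetilde D(\theta)\in\mathbb R^{\mathcal S}$ be the expected discounted cost of $\pi_\theta$ when a live pair $i$ costs $G_i$ and a dead pair costs nothing. Define

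$$W_\lambda(\theta)=\mu^\top\widetilde D(\theta)+\lambda\sum_{i\text{ live}}\log\frac1{p_i},\qquad \bar p_i(\lambda)=\frac{K^2\lambda}{G_i}+\Big(\frac{K^{36}\lambda}{G_i}\Big)^2,$$

with $\bar p_i=\infty$ if $G_i=0$. The *central region* is

$$\mathcal R_\lambda=\big\{\theta:\ \alpha K^{50}\le p_i\le\bar p_i(\lambda)\text{ for all }i,\ \ W_\lambda(\theta)\le2K^{30}\lambda\big\}.$$

These objects appear only in the analysis. We say that a vector $u$ is a *barrier direction* at $\theta$ if, for every $i$,

$$u_i=\frac{\omega_iy_i}{\sqrt{p_i}},\qquad y_i=\frac{d_sp_iA_i}\lambda+1+\varrho_i,\qquad \frac1K\le\omega_i\le K,\qquad|\varrho_i|\le K^{-19}+K^2p_i. \tag{3}$$

The next lemma involves no algorithm. It shows that barrier directions point inward along the whole boundary of $\mathcal R_\lambda$.

**Lemma 4.3.** *Let $\theta\in\mathcal R_\lambda$. Then $\mathcal E(\theta)\le3K^{31}\lambda$, and every barrier direction $u$ at $\theta$ has the following properties.*

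*(a) $\sum_ap_{s,a}u_{s,a}=O(K^{33})$ for every $s$.*

*(b) If $p_i\le3\alpha K^{50}$, then $u_i\ge K^{34}$.*

*(c) If $p_i\ge\bar p_i(\lambda)/3$, then $u_i\le-K^{34}/8$.*

*(d) If $W_\lambda(\theta)\ge K^{30}\lambda$, then $\langle\nabla W_\lambda(\theta),u\rangle\le-K^{13}\lambda/64$.*

By Lemma 4.2, the mean step of $z_t$ is $\eta\alpha$ times a barrier direction. The inward drift outweighs both the noise and the shrinking of $\mathcal R_{\lambda_t}$. An exponential supermartingale then keeps $z_t$ in the central region, which gives the main result.

**Theorem 4.4.** *Consider any finite discounted MDP with $\min_s\mu(s)>0$. Run Algorithm 1 under Assumption 3.2 from any $\theta_1$ with $\min_ip_i\ge K^{-70}$, such as $\theta_1=0$. Use the coin score, or either score if $|\mathcal A|=2$. Then, with probability at least $1-e^{-K/2}$, every $t\le T$ satisfies*

$$\|V^*-V^{\pi_{\theta_t}}\|_\infty\le K^{32}\,\frac{(1-\beta_2)\,b_t}2,\qquad \min_{s,a}\pi_{\theta_t}(a|s)\ge(1-\beta_2)K^{49}.$$

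**Corollary 4.5.** *Let $\epsilon,\delta\in(0,1/2)$. There is a choice of hyper-parameters with $K=O(\Lambda\log(\Lambda/(\epsilon\delta)))$ such that $\mathcal E(\theta_T)\le\epsilon$ with probability at least $1-\delta$. The number of trajectories, each of length $K$, is*

$$T\le \mathrm{poly}(K)\,\epsilon^{-2}.$$

The proofs are in Section 9.

**Remark 4.6.** Even with a generative model, every algorithm needs $\Omega(\epsilon^{-2})$ transitions in the worst case (Azar et al., 2013). The rate in $\epsilon$ is therefore optimal up to logarithms. It improves on the $\widetilde O(\epsilon^{-4.5})$ of Ding et al. (2022), and it needs neither their penalty nor their assumption on importance weights.

The lower bound on $\pi_{\theta_t}$ also turns Fisher non-degeneracy into a conclusion. Along the run, the Fisher matrix is at least $\alpha K^{47}I$ on vectors whose entries sum to zero in each state.

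Our polynomial has a very large degree: the proof gives $T\le K^{218}\epsilon^{-2}+K^{294}$. We bound every problem quantity by $K$ to keep the argument short. We claim no improvement in the dependence on the state space or the horizon.

### 4.2 The plain score with five actions

With the plain score, the most likely action has the small variance $\sigma_i=p_i(1-p_i)$, so Adam gives its logit a large step. The barrier lifts the bad actions. Their poor rewards then push the leading logit upward, and all the logits climb together. A better action can be left trailing behind the leader. The coin prevents this by keeping the leader's step small, which is the content of Lemma 4.3(a).

**Theorem 4.7.** *There are a universal constant $\Gamma>0$ and an MDP with one state and five actions such that the following holds. For all hyper-parameters satisfying Assumption 3.2, there is a $\theta_1$ with $\min_ip_i\ge K^{-70}$ from which Algorithm 1 with the plain score satisfies*

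$$\Pr\big(\mathcal E(\theta_t)\ge\Gamma/2\text{ for all }t\le T\big)\ge1-e^{-K/2}.$$

From the same starting point, the coin score succeeds by Theorem 4.4. The proof is in Section 10.

## 5 Conclusion

Adam's normalization converts the skewness of the policy gradient estimator into a log barrier, and the baseline acts as the barrier parameter. This gives global convergence at the optimal rate in $\epsilon$ with no change to the objective. It also shows that reducing the variance of an unbiased estimator can harm a momentum-based method.

Several questions remain. Our hyper-parameters are far from Adam's defaults, and the polynomial factors should be reduced. For the plain score, the cases of three and four actions are unresolved, as is the effect of larger step sizes. It would also be useful to identify the implicit regularizer when states share parameters.

---

# Supplementary Materials

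## 6 Related work

**Momentum-based policy gradient.** Fatkhullin et al. (2023) improved the Fisher-non-degenerate rate of Ding et al. (2022) to $\widetilde O(\epsilon^{-2})$. Kumar et al. (2026) obtain the optimal rate for a soft-max actor-critic with momentum. Their gradient domination constant, like that of Mei et al. (2020), requires a lower bound on the optimal action's probability along the run. Wang et al. (2026) study first-moment averaging of natural gradients in a KL-regularized bandit. Vaswani et al. (2026) study Adam under non-uniform smoothness, with soft-max bandits with known rewards among their examples.

**Global convergence of soft-max policy gradient.** Li et al. (2023) construct MDPs with at most three actions and uniform $\mu$ on which exact PG, with any step size $\eta<(1-\gamma)^2/5$, needs $\eta^{-1}|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations to reach constant accuracy. In Theorem 4.4, $\eta T$ is polynomial. Polynomial guarantees are also available by passing to mirror descent (Lan, 2023), or by changing both the parameterization and the regularizer (Labbi et al., 2026). Cesani et al. (2026) interpret the explicit barrier as a way to enforce Fisher non-degeneracy in bandits. Our function $W_\lambda$ is a truncated version of the barrier objective of Agarwal et al. (2021).

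**Adam's bias and optimistic baselines.** It is known that Adam's mean field differs from the gradient (Reddi et al., 2018; Dereich and Jentzen, 2024), and that asymmetric noise moves its limit points (Dereich et al., 2025). Chung et al. (2021) and Garg et al. (2022) show, for other updates, that optimistic baselines discourage early commitment. Implicit exploration (Neu, 2015) also draws optimism from a biased normalizer.

The closest observation is in Appendix E.2 of Decugis et al. (2026). They note that under sign descent, the logits of unsampled tokens drift in a direction set by the sign of the net advantage. We are not aware of published work that identifies Adam's bias with a log barrier or derives a global sample complexity from it.

## 7 Notation

The symbol $\mathbb E_t$ denotes expectation given the history before trajectory $t$. The symbols $O(\cdot)$ and $\lesssim$ hide universal constants that do not depend on $C_0$. We choose $C_0$ last, so that each positive power of $K$ appearing below exceeds those constants.

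Assumption 3.2 has the following consequences, which we use without comment.

- There are at most $K$ coordinates.
- $d_s,n_s\in[1/K,K]$ and $\mu(s)\ge1/K$.
- $R$, $G_i$, $|A_i|$ and $\mathcal E$ are at most $K$.
- $\max\{e^{-K},\gamma^K\}\le\eta^{C_0}$ and $\log(1/\alpha)\le K/C_0$.
- $M<T\le K/\nu\le\eta^{-2}\le e^{K/4}$.

## 8 Supporting results

**Freedman's inequality** (Freedman, 1975). Suppose that martingale differences are bounded by $B$ in absolute value, and that their conditional variances sum to at most $V$. Then their sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2Bx/3))$.

The next lemma is a standard drift argument in the style of Hajek (1982).

**Lemma 8.1.** *Let $(X_t)_{t\ge t_0}$ be adapted, with $t_0\ge1$ and $X_{t_0}\le-1$. Let $\mathcal T\ge t_0$ be a stopping time. Suppose that for $t<\min\{\mathcal T,T\}$ we have $X_{t+1}\le X_t+I_t$ with $|I_t|\le1/K$, and that*

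$$\mathbb E_tI_t+K\,\mathbb E_tI_t^2\le0\quad\text{whenever }X_t\ge-1. \tag{4}$$

*Then $\Pr(\mathcal T\le T,\ X_{\mathcal T}>0)\le3Te^{-K}$.*

*Proof.* Let $Y_t=\exp(K(X_{t\wedge\mathcal T}+1))$, and consider $t<\min\{\mathcal T,T\}$. If $X_t\ge-1$, then (4) and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give $\mathbb E_tY_{t+1}\le Y_t$. If $X_t<-1$, then $Y_{t+1}\le3$. Hence $\mathbb EY_T\le3T$, and Markov's inequality finishes the proof. ∎

For a cost vector $\ell\ge0$, let $D^\ell(\theta)\in\mathbb R^{\mathcal S}$ be the expected discounted cost of $\pi_\theta$. Writing $P_i$ for the row vector $\mathbb P(\cdot|s,a)$, we have

$$D^\ell(s)=\sum_ap_{s,a}\big(\ell_{s,a}+\gamma P_{s,a}D^\ell\big). \tag{5}$$

Put $A_i^\ell=D^\ell(s)-\ell_i-\gamma P_iD^\ell$. The Bellman equations give $D^G=V^*-V^{\pi_\theta}$ and $A^G=A$.

**Lemma 8.2.** *We have*

$$-\partial_i(\mu^\top D^\ell)=d_sp_iA_i^\ell,\qquad|A_i^\ell+\ell_i|\le\|D^\ell\|_\infty,\qquad\sum_ap_{s,a}|A^\ell_{s,a}|\le2\|D^\ell\|_\infty.$$

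*Along any direction $x$ with $\|x\|_\infty\le1$, the derivatives of $D^\ell$ satisfy*

$$\|(D^\ell)'\|_\infty\le2K\|D^\ell\|_\infty,\qquad\|(D^\ell)''\|_\infty\le12K^2\|D^\ell\|_\infty .$$

*In particular, moving $\theta$ by at most $K^{-80}$ in $\|\cdot\|_\infty$ at most doubles $\|D^\ell\|_\infty$.*

*Proof.* The identity is the policy gradient theorem for the reward $-\ell$. The next two bounds follow from $D^\ell\ge0$ and $\sum_ap_{s,a}\ell_{s,a}\le D^\ell(s)$.

Along $x$, the soft-max satisfies $|p_i'|\le2p_i$ and $|p_i''|\le4p_i$. All terms in (5) are nonnegative. Differentiating it, with $D=D^\ell$, gives

$$\|D'\|_\infty\le2\|D\|_\infty+\gamma\|D'\|_\infty,\qquad\|D''\|_\infty\le4\|D\|_\infty+4\|D'\|_\infty+\gamma\|D''\|_\infty .$$

Now use $1/(1-\gamma)\le K$. The last claim follows from Grönwall's inequality. ∎

### 8.1 Proof of Proposition 3.1

Let $\zeta_h$ be the $h$-th summand of $Z_i$, and let $Z^{(h)}=\sum_{j<h}\zeta_j$. Clearly $|\zeta_h|\le2$. Given the past and $s_h=s$, direct computation for either score gives

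$$\mathbb E\zeta_h=0,\qquad\mathbb E|\zeta_h|\le2\sigma_i,\qquad\mathbb E\zeta_h^2=\sigma_i,\qquad\mathbb E\zeta_h^3=p_i(1-p_i)(1-2p_i).$$

Thus $Z^{(h)}$ is a martingale, $\mathbb EZ_i^2=F_i$ and $\mathbb E|Z^{(h)}|\le2F_i$. Expanding the cube one step at a time yields

$$\mathbb EZ_i^3=n_sp_i(1-p_i)(1-2p_i)+3\sigma_i\sum_{h<H}\mathbb E\big[Z^{(h)}\mathbf 1\{s_h=s\}\big].$$

The first term is $F_i(1-2p_i+O(\sigma_i))$. The second is at most $6H\sigma_iF_i$ in absolute value.

Finally, suppose $\theta$ moves by $\rho$ in $\|\cdot\|_\infty$. Each action probability then changes by a factor of at most $e^{2\rho}$. So $n_s$ changes by a factor of at most $e^{2H\rho}$, and $\sigma_i$ by a factor of at most $e^{4\rho}$. ∎

## 9 Proofs of results in Section 4.1

### 9.1 Proof of Lemma 4.1

We have $1-\beta_1^t\ge\frac12\min\{1,t/K\}$ and $1-(1-\alpha)^t\le\min\{1,\alpha t\}$. Hence $\eta_t\le2\eta$ and $\kappa_t\le2K\eta$ for all $t$.

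Fix a coordinate and drop its index. Put $\tilde v_k=v_k+\varsigma^2$ and $q_k=|g_k|/\sqrt{\tilde v_k}$, with $q_k=0$ for $k\le0$. Then

$$\tilde v_k\ge(1-\alpha)\tilde v_{k-1}+\alpha g_k^2,\qquad q_k\le\alpha^{-1/2}.$$

Since $|g_k|\le2Kb_1\le1/\alpha$, we have $\tilde v_k\in[e^{-2K},2\alpha^{-2}]$. As in Défossez et al. (2022),

$$\alpha q_k^2\le1-(1-\alpha)\frac{\tilde v_{k-1}}{\tilde v_k}\le\log\frac{\tilde v_k}{\tilde v_{k-1}}+2\alpha .$$

Over at most $M$ consecutive indices, this gives $\sum q_k^2\le3K/\alpha+2M\le5M$. By Cauchy–Schwarz, $\sum q_k\le3M$.

Next, $\phi(v_t)\le\tilde v_t^{-1/2}$ and $\tilde v_t\ge(1-\alpha)^j\tilde v_{t-j}$. Therefore

$$|m_t|\phi(v_t)\le\sum_{j\ge0}c_jq_{t-j},\qquad c_j=(1-\beta_1)\Big(\frac{\beta_1}{\sqrt{1-\alpha}}\Big)^j,\qquad\sum_jc_j\le2 .$$

In $M$ steps the coordinate thus moves by at most $12\eta M=O(K^{-24})$.

The same inequality gives $|m_t|\phi(v_t)\le2\alpha^{-1/2}$. So $\|z_t-\theta_t\|_\infty$ and $\|\Delta_t\|_\infty$ are $O(K\eta\alpha^{-1/2})=O(K^{-86})$. ∎

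### 9.2 Proof of Lemma 4.2

Fix a coordinate and drop its index. We have $g=-b(1-R/b)Z$ with $0\le R/b\le K^{-54}$. Proposition 3.1 gives

$$|g|\le2Kb,\qquad\mathbb Eg^2=b^2F\big(1+O(K^{-54})\big),\qquad\mathbb Eg^3=-b^3F\big(1-2p+O(K\sigma+K^{-53})\big). \tag{6}$$

**Step 1: the normalizer tracks the variance.** Let $\mathcal G_t$ be the event that

$$v_{t-1}=b_t^2F(\theta_t)\big(1+O(K^{-22})\big) \tag{7}$$

for all coordinates with $\sigma(\theta_t)\ge\alpha K^{49}$. The constant in (7) is the universal one produced by the following argument.

Condition on the history before trajectory $t-M$, and let $F_0=F(\theta_{t-M})$. By Lemma 4.1, Proposition 3.1 and $\nu M\le\eta$, every sample path satisfies

$$b_k^2F(\theta_k)=b_t^2F_0\big(1+O(K^{-23})\big),\qquad t-M\le k\le t .$$

So only the case $F_0\ge\alpha K^{48}/2$ matters. Write

$$v_{t-1}=(1-\alpha)^Mv_{t-M-1}+\sum_{k=t-M}^{t-1}\alpha(1-\alpha)^{t-1-k}g_k^2 .$$

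The first term is at most $e^{-K}\alpha^{-2}\le K^{-22}b_t^2F_0$. The conditional means of the summands add up to $b_t^2F_0(1+O(K^{-23}))$.

By (6), each summand is $O(\alpha K^2b_t^2)$, and the conditional variances add up to $O(\alpha K^2b_t^4F_0)$. By Freedman's inequality, a deviation larger than $K^{-22}b_t^2F_0$ has probability at most

$$2\exp(-cK^{-46}F_0/\alpha)\le2\exp(-cK^2/2)$$

for a universal $c>0$. A union bound over at most $KT\le e^K$ pairs shows that all the $\mathcal G_t$ hold with probability at least $1-e^{-K}$.

**Step 2: the increment of $z_t$.** The identity $\kappa_t=\beta_1(\eta_t+\kappa_{t+1})$ gives $\Delta_t=\bar\eta_t\xi$, where

$$\bar\eta_t=(1-\beta_1)(\eta_t+\kappa_{t+1}),\qquad \xi=g_t\phi(v_t)+m'\big(\phi(v_t)-\phi(v_{t-1})\big),\qquad m'=\frac{\beta_1m_{t-1}}{1-\beta_1}.$$

The number $\bar\eta_t$ is a weighted average of the $\eta_k$ with $k\ge t$. Hence $\bar\eta_t=\eta(1+O(e^{-K}))$ for $t>M$.

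Also $|g_{t-j}|\le2Kb_te^{\nu j}$ and $\beta_1e^\nu\le(1+\beta_1)/2$. Summing the geometric series gives $|m'|\lesssim K^2b_t$.

**Step 3: expansion.** Work on $\mathcal G_t$, with $\sigma(\theta_t)\ge\alpha K^{49}$, so that $F\ge\alpha K^{48}$. Write $v=v_{t-1}$, $b=b_t$, $g=g_t$ and

$$w=v_t/v-1=\alpha(g^2/v-1).$$

From (6) and (7),

$$|w|\lesssim\alpha K^2/F\le K^{-46},\qquad\mathbb E_t|w|\lesssim\alpha,\qquad|\mathbb E_tw|\lesssim\alpha K^{-22},\qquad\mathbb E_tw^2\lesssim\alpha K^{-46}.$$

Moreover, $\varsigma/\sqrt v\lesssim K^{-79}$. Taylor's theorem gives

$$\phi(v_t)=\phi(v)\big(1-\bar c\,w+O(w^2)\big),\qquad \bar c=\frac{\sqrt v}{2(\sqrt v+\varsigma)}=\frac12+O(K^{-79}).$$

It follows that $\xi/\phi(v)=g-\bar c(g+m')w+O(K^2bw^2)$. The quantities $v$, $\bar c$ and $m'$ are determined before trajectory $t$, so

$$\frac{\mathbb E_t\xi}{\phi(v)}=(1+\bar c\alpha)\,\mathbb E_tg-\bar c\alpha\,\frac{\mathbb E_tg^3}v+O(\alpha bK^{-20}).$$

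By (6), (7) and $\alpha b=2\lambda_t$,

$$-\bar c\alpha\,\mathbb E_tg^3/v=\lambda_t\big(1-2p+O(K\sigma+K^{-22})\big).$$

For the first term, $\mathbb E_tg=\partial J^H=\mathbb E_t[RZ]=O(K^2)$, and

$$|\partial J^H-\partial J|\le\sum_{h\ge K}(h+1)\gamma^h\le3K^2\gamma^K.$$

Thus $(1+\bar c\alpha)\mathbb E_tg=\partial J+O(\lambda_tK^{-20})$. Since $\phi(v)=(1+O(K^{-22}))/(b\sqrt F)$, equation (2) follows.

Finally, $|\xi|\lesssim\phi(v)(|g|+K^2b|w|)$. Hence $\mathbb E_t\xi^2\lesssim1+\alpha K^{-42}/F\lesssim1$. ∎

### 9.3 Proof of Lemma 4.3

Write $D=V^*-V^{\pi_\theta}$. For a dead coordinate, $p_i\le\bar p_i(\lambda)$ and $G_i>K^{70}\lambda$ imply

$$p_iG_i\le2K^2\lambda,\qquad p_i\le2K^{-68}. \tag{8}$$

The vector $D-\widetilde D$ is the discounted cost of the dead pairs alone, so

$$0\le D-\widetilde D\le2K^4\lambda. \tag{9}$$

Also $\|\widetilde D\|_\infty\le K\mu^\top\widetilde D\le KW_\lambda\le2K^{31}\lambda$. Hence $\mathcal E\le3K^{31}\lambda$.

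**(a)** By (3) and Lemma 8.2,

$$\Big|\sum_ap_{s,a}u_{s,a}\Big|\le K\sum_a|y_{s,a}|\le K\big(2K\mathcal E/\lambda+2K+K^2\big)=O(K^{33}).$$

**(b)** Here $|d_sp_iA_i|/\lambda\le6K^{-3}$ and $p_i\le3K^{-75}$. Thus $y_i\ge1/2$, and $u_i\ge1/(2K\sqrt{p_i})\ge K^{34}$.

**(c)** The two terms of $\bar p_i$ give

$$p_iG_i\ge K^2\lambda/3,\qquad\sqrt{p_i}\,G_i\ge K^{36}\lambda/2 .$$

In particular $G_i\ge K^{36}\lambda/2\ge2\mathcal E$, so $A_i\le-G_i/2$ by Lemma 8.2. Therefore

$$y_i\le-\frac{p_iG_i}{2K\lambda}+2+K^2p_i\le-\frac{p_iG_i}{4K\lambda},\qquad u_i\le-\frac{\sqrt{p_i}\,G_i}{4K^2\lambda}\le-\frac{K^{34}}8 .$$

**(d)** Let $\widetilde A$ be the vector $A^\ell$ for the cost that defines $\widetilde D$. Let $k_s\le K$ be the number of live actions at $s$. By Lemma 8.2, $-\partial_iW_\lambda=\lambda x_i$, where

$$x_i=\frac{d_sp_i\widetilde A_i}\lambda+\mathbf 1\{i\text{ live}\}-k_sp_i .$$

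We must show that $\sum_ix_iu_i\ge K^{13}/64$.

*Dead coordinates.* Here $|\widetilde A_i|\le\mathcal E$, so $|x_i|\lesssim K^{32}p_i$. Also $|A_i|\le2G_i$, so (8) gives $|y_i|\lesssim K^3$. Thus

$$|x_iu_i|\lesssim K^{36}\sqrt{p_i}\lesssim K^2.$$

*Live coordinates.* By (9), $|\widetilde A_i-A_i|\le2K^4\lambda$. Hence

$$|x_i-y_i|\le K^{-19}+3K^5p_i .$$

Suppose first that $p_i\le K^{-72}$. Since $|A_i|\le2K^{70}\lambda$, we get $y_i\ge1/2$. Also $|x_i-y_i|\le1/4$, so $x_iy_i\ge y_i^2/2$.

Suppose instead that $p_i>K^{-72}$. Then $(x_i-y_i)^2/\sqrt{p_i}\lesssim K^{10}$, and we use $x_iy_i\ge\frac12y_i^2-\frac12(x_i-y_i)^2$.

In both cases,

$$x_iu_i\ge\frac{y_i^2}{2K\sqrt{p_i}}-O(K^{11}).$$

Summing over all coordinates gives

$$\sum_ix_iu_i\ge\frac1{2K}\sum_{i\text{ live}}\frac{y_i^2}{\sqrt{p_i}}-O(K^{12}). \tag{10}$$

*One large term.* In $\mathcal R_\lambda$, the barrier part of $W_\lambda$ is at most $K^2\lambda$. Hence $\mathcal E\ge\mu^\top\widetilde D\ge K^{30}\lambda/2$.

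Let $s$ maximize $D$, let $a$ be optimal at $s$, and put $i=(s,a)$. Then $G_i=0$, so $i$ is live, and

$$A_i=D(s)-\gamma P_iD\ge(1-\gamma)\mathcal E\ge K^{29}\lambda/2 .$$

By (3), $y_i\ge\frac14(1+K^{28}p_i)$. Since $(1+x)^2\ge\sqrt x$ for $x\ge0$, we obtain $y_i^2/\sqrt{p_i}\ge K^{14}/16$, however small $p_i$ is. By (10),

$$\sum_ix_iu_i\ge K^{13}/32-O(K^{12})\ge K^{13}/64.\qquad∎$$

### 9.4 Proof of Theorem 4.4

For $t>M$, define

$$X^{\rm lo}_{t,i}=\log\frac{\alpha K^{50}}{p_i(z_t)},\qquad X^{\rm up}_{t,i}=\log\frac{p_i(z_t)}{\bar p_i(\lambda_t)}\ \ (\text{if }G_i>0),\qquad X^W_t=\frac{W_{\lambda_t}(z_t)}{K^{30}\lambda_t}-2 .$$

These are all nonpositive exactly when $z_t\in\mathcal R_{\lambda_t}$. Let $\mathcal T$ be the first $t\in(M,T]$ at which one of them is positive or $\mathcal G_t$ fails. Put $\mathcal T=T+1$ if there is no such $t$. We apply Lemma 8.1 to each process, with $t_0=M+1$.

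**Step 1: the start.** For $t\le M+1$, Lemma 4.1 shows that all action probabilities at $\theta_t$ and $z_t$ are at least $K^{-70}/2$. Also $\lambda_t\ge K^{-27}/2$. Since $\mathcal E\le K$, both conclusions of the theorem hold for these $t$.

At $t=M+1$ we further have $\bar p_i\ge K^{16}/4$ and $W_{\lambda_t}(z_t)\le K+K^2\lambda_t\le K^{30}\lambda_t$. So every process starts at or below $-1$.

**Step 2: the mean step is a barrier direction.** Fix $M<t<\min\{\mathcal T,T\}$, and write $\lambda=\lambda_t$. Since $z_t\in\mathcal R_\lambda$, every coordinate has $\sigma_i(\theta_t)\ge\alpha K^{49}$. Lemma 4.2 therefore applies to all of them. In particular,

$$\mathbb E_t\|\Delta_t\|_\infty^2\lesssim K\eta^2\le\eta\alpha K^{-24}. \tag{11}$$

We now move the evaluation point in (2) from $\theta_t$ to $z_t$. This changes $p_i$ and $F_i$ by factors $1+O(K^{-79})$. By the second-derivative bound of Lemma 8.2 and polarization, it changes $\partial_iJ$ by

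$$O\big(K^2\mathcal E(z_t)K^{-80}\big)=O(K^{-47}\lambda).$$

Using $\lambda/b_t=\alpha/2$ and $\sigma_i\le p_i$, we obtain at the point $z_t$

$$\mathbb E_t\Delta_{t,i}=\eta\alpha\,\frac{\omega_iy_i}{\sqrt{\sigma_i}},\qquad\omega_i=\frac{1+O(K^{-22})}{2\sqrt{n_s}},\qquad\varrho_i=O(Kp_i+K^{-20}),$$

with $y_i$ as in (3). For the coin score $\sigma_i=p_i$, so $\mathbb E_t\Delta_t=\eta\alpha u$ for a barrier direction $u$.

Now consider the plain score with two actions. Let $i,j$ be the coordinates of one state, with $p_i\le p_j$. Since $Z_j=-Z_i$, we have $\Delta_{t,j}=-\Delta_{t,i}$. Redefine $y_j=-y_i$. This has the form (3), because $p_jA_j=-p_iA_i$ and $|2+\varrho_i|=O(K)\le K^2p_j$.

Give both coordinates the weight $2\omega_i/(\sqrt{p_i}+\sqrt{p_j})$. The resulting barrier direction $u$ satisfies

$$\eta\alpha(u_i-u_j)=\mathbb E_t(\Delta_{t,i}-\Delta_{t,j}).$$

So $\mathbb E_t\Delta_t$ and $\eta\alpha u$ differ by a constant in each state. Such a shift does not change the policy. In both cases, therefore,

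$$\mathbb E_t\langle\nabla f(z_t),\Delta_t\rangle=\eta\alpha\,\langle\nabla f(z_t),u\rangle \tag{12}$$

for every smooth $f$ that depends only on the policy.

**Step 3: the probability constraints.** Let $L=\log p_i(z_{t+1})-\log p_i(z_t)$. Then

$$L=\Delta_{t,i}-\sum_ap_{s,a}\Delta_{t,(s,a)}+O(\|\Delta_t\|_\infty^2),\qquad|L|\le2\|\Delta_t\|_\infty .$$

By (11), (12) and Lemma 4.3(a),

$$\mathbb E_tL=\eta\alpha\big(u_i+O(K^{33})\big),\qquad K\,\mathbb E_tL^2\le\eta\alpha .$$

For $X^{\rm lo}_{t,i}$, take $I_t=-L$. If $X^{\rm lo}_{t,i}\ge-1$, then Lemma 4.3(b) applies and gives (4).

For $X^{\rm up}_{t,i}$, take $I_t=L+2\nu$. This is valid because $\bar p_i(\lambda_{t+1})\ge e^{-2\nu}\bar p_i(\lambda_t)$. If $X^{\rm up}_{t,i}\ge-1$, then Lemma 4.3(c) applies and gives (4).

In both cases $|I_t|\le1/K$ by Lemma 4.1.

**Step 4: the Lyapunov function.** Let

$$L'=\frac{W_\lambda(z_{t+1})-W_\lambda(z_t)}{K^{30}\lambda}.$$

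On the segment from $z_t$ to $z_{t+1}$ we have $\|\widetilde D\|_\infty\lesssim K^{31}\lambda$. The barrier part of $W_\lambda$ has first and second derivatives $O(K\lambda)$ along directions with $\|x\|_\infty\le1$. Lemma 8.2 thus gives

$$|L'|\lesssim K^2\|\Delta_t\|_\infty,\qquad L'=\frac{\langle\nabla W_\lambda(z_t),\Delta_t\rangle}{K^{30}\lambda}+O(K^3\|\Delta_t\|_\infty^2).$$

When $\lambda$ decreases, the live set shrinks, and only nonnegative costs and barrier terms are removed. So $W_{\lambda_{t+1}}\le W_{\lambda_t}$ pointwise. Consequently

$$X^W_{t+1}+2\le e^\nu(X^W_t+2+L'),$$

and we may take $I_t=L'+6\nu$. Again $|I_t|\le1/K$.

If $X^W_t\ge-1$, then (11), (12) and Lemma 4.3(d) give

$$\mathbb E_tI_t+K\,\mathbb E_tI_t^2\le\eta\alpha\Big(-\frac{K^{-17}}{64}+O(K^{-18})\Big)\le0 .$$

**Step 5: conclusion.** There are at most $2K+1$ processes. By Lemmas 4.2 and 8.1,

$$\Pr(\mathcal T\le T)\le e^{-K}+3(2K+1)Te^{-K}\le e^{-K/2}.$$

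Outside this event, $z_t\in\mathcal R_{\lambda_t}$ for all $M<t\le T$. Lemmas 4.1, 4.3 and 8.2 then give

$$\mathcal E(\theta_t)\le6K^{31}\lambda_t\le K^{32}\lambda_t,\qquad p_i(\theta_t)\ge\alpha K^{49}.$$

Since $\lambda_t=\alpha b_t/2$, this is the claim. ∎

### 9.5 Proof of Corollary 4.5

Take

$$\alpha=\min\{\epsilon K^{-87},K^{-125}\},\qquad\eta=\alpha K^{-25},\qquad\varsigma=\sqrt\alpha.$$

Then $\eta\ge\epsilon K^{-150}$. Hence some $K=O(\Lambda\log(\Lambda/(\epsilon\delta)))$ satisfies both Assumption 3.2 and $e^{-K/2}\le\delta$.

By the definition of $T$, we have $b_T\le2K^{55}$. Theorem 4.4 gives $\mathcal E(\theta_T)\le\alpha K^{87}\le\epsilon$. Finally,

$$T\le K/\nu=K^{44}\alpha^{-2}\le K^{218}\epsilon^{-2}+K^{294}.\qquad∎$$

## 10 Proofs of results in Section 4.2

### 10.1 Proof of Theorem 4.7

Take one state, $\gamma=1/2$, and actions $0,\dots,4$ with rewards

$$r_0=\tfrac12,\qquad r_1=r_2=r_3=0,\qquad r_4=\tfrac{1+\Gamma}2 .$$

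The constant $\Gamma\in(0,1)$ is fixed in Step 1. We have $n_s=K$, $V^*=1+\Gamma$ and $\partial_aJ=2p_a(r_a-p^\top r)$.

**Step 1: a stable equilibrium.** For $x\in\mathbb R^4$, put $w_a=e^{x_a}$ and

$$\psi(x)=\frac{w_1+w_2+w_3-\Gamma w_4-1}{\sqrt{w_1+w_2+w_3+w_4}}.$$

Define a vector field $\Phi$ by

$$\Phi_a(x)=\frac{1-w_a}{\sqrt{w_a}}-\psi(x)\quad(a=1,2,3),\qquad\Phi_4(x)=\frac{1+\Gamma w_4}{\sqrt{w_4}}-\psi(x).$$

First let $\Gamma=0$. Set $w_1=w_2=w_3=w:=2^{-1/2}$ and $w_4=w/(1-w)^2$. The first term of each $\Phi_a$ then equals $\psi_*:=(1-w)/\sqrt w>0$. The equation $\psi=\psi_*$ is equivalent to

$$(3w-1)^2=3(1-w)^2+1,$$

which holds because $w^2=1/2$. So this point is a zero of $\Phi$.

By symmetry, the Jacobian at this point has two complementary invariant planes. On the plane $\{x_1+x_2+x_3=0,\ x_4=0\}$, it is multiplication by

$$f:=-\frac{1+w}{2\sqrt w}<0.$$

On the plane of vectors $(x,x,x,y)$, it is

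$$\begin{pmatrix}f-\psi_x&-\psi_y\\-\psi_x&-\psi_*/2-\psi_y\end{pmatrix}.$$

Here, with $\Sigma=3w+w_4$,

$$\psi_x=\frac{3w}{\sqrt\Sigma}\Big(1-\frac{3w-1}{2\Sigma}\Big)>0,\qquad\psi_y=-\frac{\psi_*w_4}{2\Sigma}\in\Big(-\frac{\psi_*}2,\,0\Big).$$

The diagonal entries are negative, and the off-diagonal entries have opposite signs. So the trace is negative and the determinant is positive. All four eigenvalues therefore have negative real part.

By the implicit function theorem, we can fix a universal $\Gamma>0$ for which $\Phi$ still has a zero $x^*$ with this property. Solve the Lyapunov equation for the Jacobian at $x^*$, and multiply the solution by a large constant. This gives a positive definite quadratic form $U$ and a universal $c>0$ such that

$$\langle\nabla U(x-x^*),\Phi(x)\rangle\le-c\qquad\text{whenever }1\le U(x-x^*)\le2. \tag{13}$$

**Step 2: Adam follows $\Phi$.** Start from $\theta_{1,0}=0$ and $\theta_{1,a}=x^*_a+\log\lambda_1$ for $a=1,\dots,4$. The smallest initial probability has order $K^{-27}$, so it exceeds $K^{-70}$. Define

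$$x_{t,a}=z_{t,a}-z_{t,0}-\log\lambda_t,\qquad X_t=U(x_t-x^*)-2 .$$

By Lemma 4.1, $X_t\le-1$ for $t\le M+1$. Let $\mathcal T$ be the first $t\in(M,T]$ at which $X_t>0$ or $\mathcal G_t$ fails. Put $\mathcal T=T+1$ if there is no such $t$.

For $t<\mathcal T$, the vector $x_t$ lies in a fixed compact set. With $w_a=e^{x_{t,a}}$, the following estimates hold at $\theta_t$:

$$p_a=\lambda_tw_a\big(1+O(K^{-27})\big)\quad(a\ge1),\qquad p^\top r=\tfrac12+O(\lambda_t). \tag{14}$$

Every $\sigma_a$, including $\sigma_0$, thus has order $\lambda_t$ and exceeds $\alpha K^{49}$. Up to errors $O(K^{-27})$, the quantity $\partial_aJ/\lambda_t+1-2p_a$ equals

- $1-w_a$ for $a=1,2,3$;
- $1+\Gamma w_4$ for $a=4$;
- $w_1+w_2+w_3-\Gamma w_4-1$ for $a=0$, because $\sum_a\partial_aJ=0$.

For $M<t<\min\{\mathcal T,T\}$, Lemma 4.2 now gives

$$\mathbb E_t[x_{t+1}-x_t]=h_t\big(\Phi(x_t)+O(K^{-20})\big),\qquad h_t=\frac{\eta\alpha}{2\sqrt{K\lambda_t}}\ge\frac{\eta\alpha K^{13}}2,$$

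and $\mathbb E_t\|x_{t+1}-x_t\|^2\lesssim\eta^2$. The change $\nu$ in $\log\lambda_t$ has been absorbed into the error terms.

**Step 3: conclusion.** Take $I_t=X_{t+1}-X_t$, so that $|I_t|\le1/K$ by Lemma 4.1. If $X_t\ge-1$, then (13) gives

$$\mathbb E_tI_t+K\,\mathbb E_tI_t^2\le-ch_t/2+O(K\eta^2)\le0 .$$

By Lemmas 4.2 and 8.1,

$$\Pr(\mathcal T\le T)\le(1+3T)e^{-K}\le e^{-K/2}.$$

Outside this event, (14) holds for all $t\le T$. Therefore

$$\mathcal E(\theta_t)=1+\Gamma-2p^\top r=\Gamma+O(\lambda_t)\ge\Gamma/2.\qquad∎$$
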